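\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}

\title{Tight Bounds on the Width of Ternary Content Addressable Memories for Similarity Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ternary content addressable memory (TCAM) holds an ordered list of words over $\{0,1,*\}$ and returns, in one step, the first word that matches a key. Shinde, Goel, Gupta and Dutta showed that one lookup in a TCAM with $n$ rows solves $c$-approximate near neighbor search on $n$ Euclidean points. Their rows are strings of independently hashed symbols, of width $(\log n)^{c^2/(c^2-1)}$ up to a power of $\log\log n$. We ask whether the rows can be made narrower by designing them as whole words, choosing them after seeing the data, and exploiting their order.

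For every fixed $c\ge\sqrt2$ the answer is no: that width is optimal up to a power of $\log\log n$. More generally, with $sn$ rows and $t$ non-adaptive lookups the optimal width is $u^{1/(c^2-1)}\log n$ up to a power of $\log u$, where $u=\log n/\log(2st)$. For $1<c<\sqrt2$, one lookup in linear space needs width $(\log n)^{2-o(1)}$. The proof rests on a theorem about set disjointness. If two subsets of $[N]$ are computed from $\rho$-correlated Gaussian vectors and are disjoint with constant probability, then a single fixed set separates them with probability $\exp(-\tilde O(N^{(1+\rho)/2}))$. This exponent is sharp, and it extends the square root bound known for independent sets.
\end{abstract}

\section{Introduction}

Locality sensitive hashing (LSH) \cite{IM} solves approximate near neighbor search in high dimensions with a number of hash table lookups that is polynomial in the size $n$ of the database. Shinde, Goel, Gupta and Dutta \cite{SGGD} showed that a single lookup is enough if the hash table is replaced by a TCAM. Their ternary locality sensitive hash (TLSH) functions project a point onto a random line and label consecutive intervals of the line $0,*,1,*,\dots$. The wildcard $*$ matches everything, so nearby points are very rarely separated. For approximation factor $c$, they store for each point a string of
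\[
w=O\big((\log n)^{c^2/(c^2-1)}(\log\log n)^{3/2}\big)
\]
independent hash values. With one row per point and one lookup per query, the width $w$ is the only resource left to improve.

In this paper we ask whether anything is lost by hashing one symbol at a time. To see why something might be, take a far pair to be two independent Gaussian vectors and a near pair to have correlation $1-1/c^2$. By reverse hypercontractivity \cite{Borell}, a position that separates far pairs with probability $\beta$ separates near pairs with probability at least about $\beta^{c^2}$. Independent copies of such a position must satisfy $w\beta\gtrsim\log n$ and $w\beta^{c^2}\lesssim1$, which gives the exponent $c^2/(c^2-1)$. For dependent positions, however, this argument controls only the \emph{expected} number of mismatches of a near pair. A scheme may fail on a third of the near pairs, and a good code might place all of the mismatches on those pairs. A TCAM also offers two further freedoms: the rows may depend on the whole database, and an early row hides the later rows that match the same key.

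We show that for $c\ge\sqrt2$ these freedoms together save at most a power of $\log\log n$. We also determine the trade-off between the width, the number of rows and the number of lookups (Theorem~\ref{thm:nn}). The model is that keys are chosen non-adaptively and each row points to a data point. To our knowledge, no lower bound beyond the trivial $\Omega(\log n)$ has been published for such schemes. For $c<\sqrt2$ our bounds do not meet, and Section~\ref{sec:small} describes an obstacle in that range.

The idea is to find many pairs that all match one another. We first summarize a query by a short label, which records how to avoid its likely mismatches. The queries with a given label form a small set. We show that every such set carries a measure that is nearly as concentrated as the Gaussian itself, so that a form of reverse hypercontractivity survives the restriction to it. This yields large sets $A$ and $B$ such that every point of $A$ matches every point of $B$. Finally, we construct $A$ and $B$ around the midpoint of a far pair, from where the pair looks almost antipodal. This choice of center gives the exact exponent.

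\subsection{Organization}
Section~\ref{sec:prelim} defines the model and lists the standard inequalities that we use. Section~\ref{sec:analysis} bounds the ability of arbitrary ternary signatures to tell near pairs from far ones. Section~\ref{sec:nn} derives the bounds for near neighbor search. Related work is in Section~\ref{sec:related}, and open questions are in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, all sets and maps are Borel, and $[N]=\{1,\dots,N\}$. We write $\gamma$ for the standard Gaussian measure on $\R^d$, $G$ for a vector with law $\gamma$, and $\KL{\cdot}{\cdot}$ for relative entropy.

\begin{definition}
Two words in $\{0,1,*\}^w$ \emph{match} if there is no position at which one has $0$ and the other has $1$.
\end{definition}

\begin{definition}\label{def:scheme}
A \emph{$(w,s,t)$-scheme} for $n$ points in $\R^d$, where $w,s,t$ are positive integers, has a random seed and works as follows.
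\begin{itemize}
\item \textbf{Pre-processing.} From the seed and the data $x_1,\dots,x_n$ it computes an ordered list of at most $sn$ rows and an advice string of $\lfloor\sqrt n\rfloor$ bits. A row is a word in $\{0,1,*\}^w$ together with a pointer to one data point.
\item \textbf{Query lookup.} From the seed, the advice and a query $q$ it computes $t$ keys in $\{0,1,*\}^w$. Each key returns the pointer of the first row that it matches, if there is one.
\end{itemize}
The scheme \emph{solves the $(1,c)$-NN problem} if, for all data and every $q$ within distance $1$ of a data point, with probability at least $2/3$ some returned point is within distance $c$ of $q$.
\end{definition}

Computation time is not limited, and the advice allows the keys to be tuned to the data. The algorithm of \cite{SGGD} is a $(w,1,1)$-scheme that uses no advice.

\begin{definition}
For $|r|<1$, the pair $(x,y)$ is \emph{$r$-correlated} if $y\sim\gamma$ and $x=ry+\sqrt{1-r^2}\,G$ with $G$ independent of $y$. We write $\Pr_r$ for its law. For \emph{signature maps} $f,g:\R^d\to\{0,1,*\}^w$, let
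$M_{f,g}(r)=\Pr_r[f(x)\text{ matches }g(y)]$.
\end{definition}

We use four standard facts. See \cite{BGL} for (G1), (G2) and (G4), and \cite{Borell,MORSS} for (G3).
\begin{description}
\item[(G1) Concentration.] If $h$ is $\ell$-Lipschitz, then $\E e^{\xi(h(G)-\E h(G))}\le e^{\xi^2\ell^2/2}$ for all real $\xi$, and $\operatorname{Var}h(G)\le\ell^2$.
\item[(G2) Entropy contraction.] Let $Q$ be the kernel $y\mapsto y+\tau G$. Thus $Qh(y)=\E h(y+\tau G)$, and $\nu Q$ is the law of $y+\tau G$ for $y\sim\nu$. Then $\KL{\nu Q}{\gamma Q}\le\KL{\nu}{\gamma}/(1+\tau^2)$.
\item[(G3) Reverse hypercontractivity.] For an $r$-correlated pair and sets $A,B$,
\[
\Pr[x\in A,\ y\in B]\ge(\gamma(A)\gamma(B))^{1/(1-|r|)},\qquad
\E\log\Pr[x\in A\mid y]\ge\frac{\log\gamma(A)}{1-r^2}.
\]
\item[(G4) Entropy inequality.] $\E_\pi h\le\KL{\pi}{\mu}+\log\E_\mu e^h$. Linear $h$ shows that the mean of $\pi$ has squared norm at most $2\KL{\pi}{\gamma}$. Taking $h=\mathbf 1_A\log(1/\mu(A))$ shows that $\pi(A)\ge1/2$ implies $\mu(A)\ge e^{-2\KL{\pi}{\mu}-2}$.
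\end{description}

Finally, for a given $N$ let $\Psi(J)=J\log(e(1+2N/J))$. This function is increasing, and $\Psi(J)\ge J$. The number of vectors in $\mathbb Z^N$ of $\ell_1$ norm at most $J$ is at most $\binom{2N+\lfloor J\rfloor}{\lfloor J\rfloor}\le e^{\Psi(J)}$. In particular, this bounds the number of subsets of $[N]$ of size at most $J$.

\section{Analysis of Arbitrary Ternary Signatures}\label{sec:analysis}

Our lower bounds all come from the following inequality, which holds in every dimension.

\begin{theorem}\label{thm:main}
Let $f,g:\R^d\to\{0,1,*\}^w$ with $w\ge2$. Suppose that $M_{f,g}(r)\ge e^{-\lambda}$, where $0\le r<1$ and $\lambda\ge1$. Put $R=\max\{w/\lambda,e^8\}$. Then, for an absolute constant $C$,
\begin{align}
\log\frac1{M_{f,g}(0)}&\le\frac{C}{1-r}\,\lambda R^{\max\{r,1/2\}}\log^5R,\label{eq:main}\\
\log\frac1{M_{f,g}(0)}&\le Cw^{1-(1-r)/16}+\frac{C}{1-r}\,\lambda\sqrt w\log w.\label{eq:main2}
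\end{align}
\end{theorem}

For constant $\lambda$ and $r=1-1/c^2\ge1/2$, bound \eqref{eq:main} says that far pairs match with probability at least $\exp(-\tilde O(w^{1-1/c^2}))$. This is the rate attained by independent TLSH symbols. Bound \eqref{eq:main2} has a worse exponent, but its main term has no logarithmic factor. We need it only when $c$ grows with $n$.

Matching is a form of set disjointness, and we will deduce Theorem~\ref{thm:main} from a statement about sets.

\begin{theorem}\label{thm:rect}
Let $X,Y:\R^d\to2^{[N]}$ satisfy $\Pr_\rho[X(x)\cap Y(y)=\emptyset]\ge e^{-\lambda}$, where $0\le\rho<1$ and $\lambda\ge1$. For $0<\alpha\le1/2$ and $0<\eta\le1/8$ put
\begin{equation}\label{eq:K}
p=(2\alpha)^{(1-4\eta)\frac{1-\rho}{1+\rho}},\qquad J=\frac{4\lambda}{\eta\alpha},\qquad
K=\Psi(6Np)+\frac{20\,\Psi(J)}{\eta^2(1-\rho)}.
\end{equation}
Then there is a set $S\subseteq[N]$ with
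\[
\Pr\nolimits_\rho[X(x)\subseteq S,\ Y(y)\cap S=\emptyset]\ge e^{-K}.
\]
With $R=\max\{N/\lambda,e^8\}$, the choice $\eta=1/\log R$ and $\alpha=R^{-(1+\rho)/2}$ gives
\begin{equation}\label{eq:Kopt}
K=O\Big(\frac{\lambda R^{(1+\rho)/2}\log^4R}{1-\rho}\Big).
\end{equation}
\end{theorem}

The exponent $(1+\rho)/2$ cannot be lowered. Take $d=N$, $X(x)=\{i:x_i>a\}$ and $Y(y)=\{i:y_i<-a\}$, where $a^2=(1-\rho)\log(2N)$. Since $\Pr[x_i-y_i>2a]\le1/(2N)$, the sets are disjoint with probability at least $1/2$. Every $S$ separates them with probability exactly $\Pr[x_1\le a]^N=\exp(-\Omega(N^{(1+\rho)/2}/\sqrt{\log N}))$.

The proof of Theorem~\ref{thm:rect} uses three lemmas. The Gaussian measure conditioned on a small set need not be concentrated, since the set may have distant parts. The first lemma finds another measure on the set that has almost the Gaussian concentration constant.

\begin{lemma}\label{lem:local}
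Let $B\subset\R^d$ be compact with $\gamma(B)>0$, let $\tau,\eta\in(0,1]$, and let $Q$ be as in (G2). There is a probability measure $\nu$ on $B$ with
\[
\KL{\nu}{\gamma}\le\frac{4\log(1/\gamma(B))}{\eta\tau^2}
\]
such that, for every $\ell$-Lipschitz $h$ and every real $\xi$,
\[
\log\E_\nu e^{\xi(Qh-\E_\nu Qh)}\le(1+\eta)\ell^2\xi^2/2.
\]
\end{lemma}

\begin{proof}
Let $\theta=(1+\eta)/(1+\eta+\tau^2)$, and let $\nu$ minimize
\[
F(\nu)=\theta\KL{\nu}{\gamma}-\KL{\nu Q}{\gamma Q}
\]
over the probability measures on $B$. A minimizer exists because these measures form a weakly compact set, the first term is lower semicontinuous, and the second is finite and continuous. The last claim follows by dominated convergence: uniformly in $\nu$, the density of $\nu Q$ has Gaussian decay and its logarithm grows at most quadratically.

By (G2), and by comparison with $\gamma$ conditioned on $B$,
\[
\Big(\theta-\frac1{1+\tau^2}\Big)\KL{\nu}{\gamma}\le F(\nu)\le\theta\log\frac1{\gamma(B)}.
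\]
The ratio of the two coefficients is $(1+\eta)(1+\tau^2)/(\eta\tau^2)$, which gives the entropy bound.

Next we claim that every probability measure $\nu'$ with bounded density with respect to $\nu$ satisfies
\begin{equation}\label{eq:sdpi}
\KL{\nu'Q}{\nu Q}\le\theta\KL{\nu'}{\nu}.
\end{equation}
For small $\epsilon>0$ write $\nu=\epsilon\nu'+(1-\epsilon)\nu''$. The density of $\nu''$ with respect to $\nu$ is $1+O(\epsilon)$, so $\KL{\nu''}{\nu}=O(\epsilon^2)$. We have the identity
\[
\epsilon\KL{\nu'}{\gamma}+(1-\epsilon)\KL{\nu''}{\gamma}-\KL{\nu}{\gamma}
=\epsilon\KL{\nu'}{\nu}+(1-\epsilon)\KL{\nu''}{\nu},
\]
and the same identity with $Q$ applied to every measure. Minimality of $\nu$ therefore gives
\[
0\le\epsilon F(\nu')+(1-\epsilon)F(\nu'')-F(\nu)
\le\epsilon\big(\theta\KL{\nu'}{\nu}-\KL{\nu'Q}{\nu Q}\big)+O(\epsilon^2),
\]
and \eqref{eq:sdpi} follows as $\epsilon\to0$.

Now let $\psi(\xi)=\log\E_\nu e^{\xi Qh}$. Fix $\xi>0$, and let $\nu'$ have density $e^{\xi Qh-\psi(\xi)}$ with respect to $\nu$. This density is bounded because $B$ is compact. Using (G4), and then \eqref{eq:sdpi} and (G1),
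\begin{align*}
\theta\xi\,\E_{\nu'}Qh&\le\KL{\nu'Q}{\nu Q}+\log\E_{\nu Q}e^{\theta\xi h}\\
&\le\theta\big(\xi\,\E_{\nu'}Qh-\psi(\xi)\big)+\psi(\theta\xi)+\theta^2\xi^2\tau^2\ell^2/2.
\end{align*}
Hence $\psi(\xi)/\xi\le\psi(\theta\xi)/(\theta\xi)+\theta\xi\tau^2\ell^2/2$. Iterating,
\[
\frac{\psi(\xi)}\xi\le\psi'(0)+\frac{\theta}{1-\theta}\cdot\frac{\xi\tau^2\ell^2}2=\E_\nu Qh+\frac{(1+\eta)\ell^2\xi}2.
\]
For negative $\xi$, replace $h$ by $-h$.
\end{proof}

Until the end of the proof of Theorem~\ref{thm:rect}, the maps $X,Y$ and the parameters $\rho,\lambda,\alpha,\eta,p,J$ are as in its statement. Put $\sigma^2=1-\rho^2$ and $\tau^2=\eta\sigma^2$. We generate $x$ from $y$ in two steps:
\begin{equation}\label{eq:chain}
z\sim\mathcal N(\rho y,(1-\eta)\sigma^2I),\qquad x\sim P_z:=\mathcal N(z,\eta\sigma^2I).
\end{equation}
For a function $\phi$ write $H\phi(y)=\E[\phi(z)\mid y]$. The second lemma is the form of reverse hypercontractivity that holds for $\nu$.

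\begin{lemma}\label{lem:dich}
Let $\nu$ be given by Lemma~\ref{lem:local}. For every $\phi:\R^d\to[0,1]$,
\[
\min\big\{\nu\{H\phi\le\alpha\},\ \E_\nu H\phi\big\}\le p.
\]
\end{lemma}

\begin{proof}
If $H\phi$ is constant, the claim follows from $\alpha\le p$. So assume that $\rho>0$ and that $\phi$ is not almost everywhere constant. Put $\sigma_0^2=(1-\eta)\sigma^2-\rho^2\tau^2\ge(1-2\eta)\sigma^2$, and
\[
\phi_0(y)=\E\phi(\rho y+\sigma_0G),\qquad h=\sqrt{2\log(1/\phi_0)},\qquad\ell=\rho/\sigma_0.
\]
Then $0<\phi_0<1$ and $H\phi=Q\phi_0=Qe^{-h^2/2}$.

The function $h$ is $\ell$-Lipschitz. Indeed, $\nabla\log\phi_0(y)$ is $\ell$ times the mean of the measure with density $\phi(\rho y+\sigma_0\,\cdot)/\phi_0(y)$ with respect to $\gamma$. That measure has relative entropy at most $h(y)^2/2$. So (G4) gives $h\|\nabla h\|=\|\nabla\log\phi_0\|\le\ell h$.

Since $\ell^2\tau^2\le1$, Jensen's inequality and (G1) give $\log H\phi\ge-Q(h^2)/2\ge-((Qh)^2+1)/2$. Thus $H\phi(y)\le\alpha$ implies
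\[
Qh(y)\ge\Delta:=\sqrt{2\log(1/(2\alpha))}.
\]
Let $m=\E_\nu Qh\ge0$ and $v=(1+2\eta)\ell^2$. Lemma~\ref{lem:local} and the Chernoff bound give
\begin{equation}\label{eq:t1}
\nu\{H\phi\le\alpha\}\le\exp\big(-(\Delta-m)_+^2/(2v)\big).
\end{equation}
Lemma~\ref{lem:local} and (G1) also give $\E_{\nu Q}e^{-\xi(h-m)}\le e^{v\xi^2/2}$, because $\tau^2\le\eta$. Using $-h^2/2\le\xi^2/2-\xi h$ with $\xi=m/(1+v)$, we obtain
\begin{equation}\label{eq:t2}
\E_\nu H\phi=\E_{\nu Q}e^{-h^2/2}\le\exp\big(-m^2/(2(1+v))\big).
\end{equation}
At least one of $(\Delta-m)/\sqrt v$ and $m/\sqrt{1+v}$ is at least $\Delta/(\sqrt v+\sqrt{1+v})$. With $\Lambda=(1+2\eta)/(1-2\eta)$ we have $v\le\Lambda\rho^2/\sigma^2$ and $1+v\le\Lambda/\sigma^2$, so
\[
(\sqrt v+\sqrt{1+v})^2\le\Lambda\,\frac{1+\rho}{1-\rho}.
\]
As $1/\Lambda\ge1-4\eta$, one of \eqref{eq:t1} and \eqref{eq:t2} is at most $p$.
\end{proof}

The third lemma provides the labels. Let $A_y=\{x:X(x)\cap Y(y)=\emptyset\}$, and call $y$ \emph{good} if $\Pr_\rho[x\in A_y\mid y]\ge e^{-2\lambda}$. For good $y$, let $P^*_{y,z}$ be $P_z$ conditioned on $A_y$, and put
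\[
a_i^*(y)=\E\big[P^*_{y,z}\{x:i\in X(x)\}\bigm|y\big].
\]
Given $y$, the standardized versions of $x$ and $z$ in \eqref{eq:chain} are $\sqrt{1-\eta}$-correlated. The second inequality in (G3) therefore gives
\begin{equation}\label{eq:cost}
\E\big[\KL{P^*_{y,z}}{P_z}\bigm|y\big]=\E[-\log P_z(A_y)\mid y]\le2\lambda/\eta.
\end{equation}
For $k\in\mathbb Z^N$, let $P_z^k$ have density proportional to $\prod_{i\in X(x)}2^{k_i}$ with respect to $P_z$. Put $\phi_i^k(z)=P_z^k\{x:i\in X(x)\}$. Unlike $P^*_{y,z}$, the measure $P^k_z$ does not depend on $y$, so Lemma~\ref{lem:dich} applies to $\phi_i^k$.

\begin{lemma}\label{lem:label}
Every good $y$ has a \emph{label}, that is, a vector $k\in\mathbb Z^N$ with $\|k\|_1\le J$ such that
\begin{enumerate}
\item[(a)] $H\phi_i^k(y)\le\alpha$ for all $i\in Y(y)$;
\item[(b)] $a_i^*(y)\le2H\phi_i^k(y)+\alpha$ for all $i\in[N]$.
\end{enumerate}
\end{lemma}

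\begin{proof}
Consider the potential $\Phi(k)=\E[\KL{P^*_{y,z}}{P_z^k}\mid y]\ge0$. We start from $k=0$, where $\Phi\le2\lambda/\eta$ by \eqref{eq:cost}.

If (a) fails at $i$, decrease $k_i$ by one. Under $P^*_{y,z}$ the set $X(x)$ never contains $i$, so $\Phi$ changes by
\[
\E[\log(1-\phi_i^k(z)/2)\mid y]\le-H\phi_i^k(y)/2\le-\alpha/2.
\]
If (b) fails at $i$, increase $k_i$ by one. Then $\Phi$ changes by
\[
-a_i^*(y)\log2+\E[\log(1+\phi_i^k(z))\mid y]\le-a_i^*(y)/2+H\phi_i^k(y)\le-\alpha/2.
\]
So the process stops after at most $4\lambda/(\eta\alpha)=J$ steps.
\end{proof}

We can now prove the two theorems.

\begin{proof}[Proof of Theorem~\ref{thm:rect}]
The good points have measure at least $e^{-\lambda}-e^{-2\lambda}\ge e^{-2\lambda}$, and there are at most $e^{\Psi(J)}$ labels. By inner regularity there is a compact set $B$ of good points with a common label $k$ and with
\[
\gamma(B)\ge e^{-3\lambda-\Psi(J)}\ge e^{-2\Psi(J)}.
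\]
Let $\nu$ be the measure on $B$ given by Lemma~\ref{lem:local}, and put
\[
S_0=\big\{i:\nu\{y:i\in Y(y)\}\le p\big\}.
\]
If $i\notin S_0$, then $\nu\{H\phi_i^k\le\alpha\}>p$ by (a). Lemma~\ref{lem:dich} gives $\E_\nu H\phi_i^k\le p$, and (b) gives $\E_\nu a_i^*\le2p+\alpha\le3p$.

Let $\mu$ be the law of $(y,z,x)$ in \eqref{eq:chain} with $y\sim\gamma$. Let $\pi$ be the law obtained by drawing $y\sim\nu$, then $z$ as in \eqref{eq:chain}, and then $x\sim P^*_{y,z}$. By the chain rule, Lemma~\ref{lem:local} and \eqref{eq:cost},
\[
\KL{\pi}{\mu}\le\frac{8\Psi(J)}{\eta^2\sigma^2}+\frac{2\lambda}\eta\le\frac{9\Psi(J)}{\eta^2(1-\rho)}.
\]
Under $\pi$ the sets $X(x)$ and $Y(y)$ are disjoint almost surely. Moreover the set of exceptions
\[
Z=(Y(y)\cap S_0)\cup(X(x)\setminus S_0)
\]
has expected size at most $3Np$. So the event $\mathcal E=\{X(x)\cap Y(y)=\emptyset,\ |Z|\le6Np\}$ has $\pi(\mathcal E)\ge1/2$, and (G4) gives
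\[
\mu(\mathcal E)\ge\exp\Big(-\frac{20\,\Psi(J)}{\eta^2(1-\rho)}\Big).
\]
On $\mathcal E$, the symmetric difference $S_0\triangle Z=(S_0\setminus Y(y))\cup(X(x)\setminus S_0)$ contains $X(x)$ and avoids $Y(y)$. It takes at most $e^{\Psi(6Np)}$ values on $\mathcal E$, and the most likely of them is the required $S$.

For the stated choice of $\alpha$ and $\eta$ we have $p\le2e^2R^{-(1-\rho)/2}$. Hence $6Np\le12e^2\lambda R^{(1+\rho)/2}$, while $J=4\lambda R^{(1+\rho)/2}\log R$. Since $\Psi$ is increasing and $\Psi(J')=O(J'\log R)$ for $J'\ge\lambda$, bound \eqref{eq:Kopt} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the universe $[w]\times\{0,1\}$, of size $N=2w$, put
\[
X(x)=\{(j,a):f(x)_j=a\},\qquad Y(y)=\{(j,a):g(y)_j=1-a\}.
\]
The signatures match exactly when these sets are disjoint. For $0<\eta\le1/8$ let
\[
\beta=\min\Big\{r,\frac{1-\eta}2\Big\},\qquad\rho=\frac{r-\beta}{1-\beta},\qquad\rho_-=-\frac{\beta}{1-\beta}.
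\]
Then $0\le\rho\le r$ and $1-|\rho_-|\ge\eta$. Take a center $x_0\sim\gamma$ and a pair $(x',y')$ independent of it, and set
\[
x=\sqrt\beta\,x_0+\sqrt{1-\beta}\,x',\qquad y=\sqrt\beta\,x_0+\sqrt{1-\beta}\,y'.
\]
If $(x',y')$ is $\rho$-correlated, then $(x,y)$ is $r$-correlated. If $(x',y')$ is $\rho_-$-correlated, then $x$ and $y$ are independent.

Consider the first case. For a set of centers of measure at least $e^{-2\lambda}$, the conditional probability of a match is at least $e^{-2\lambda}$. Fix such a center. Apply Theorem~\ref{thm:rect} to $X$ and $Y$ as functions of $x'$ and $y'$, with $2\lambda$ in place of $\lambda$. The resulting sets $\{x':X\subseteq S\}$ and $\{y':Y\cap S=\emptyset\}$ both have measure at least $e^{-K}$, and every pair in their product matches. By (G3), a $\rho_-$-correlated pair lies in this product with probability at least $e^{-2K/\eta}$. Averaging over the center,
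\begin{equation}\label{eq:far}
\log(1/M_{f,g}(0))\le2\lambda+2K/\eta.
\end{equation}

To prove \eqref{eq:main}, take $\eta=1/\log R$ and use \eqref{eq:Kopt}. If $\beta=r$, then $(1+\rho)/2=1/2$. Otherwise $(1+\rho)/2=(r+\eta)/(1+\eta)\le r+\eta$. Since $R^\eta=e$, the bound follows from \eqref{eq:far}.

To prove \eqref{eq:main2}, take $\eta=1/8$ and $\alpha=N^{-1/2}$ in \eqref{eq:K}. Then $p\le2N^{-(1-r)/8}$, so $\Psi(6Np)=O(N\sqrt p)=O(w^{1-(1-r)/16})$. Also $\Psi(J)=O(\lambda\sqrt w\log w)$. Again the bound follows from \eqref{eq:far}.
\end{proof}

\section{Approximate Similarity Search}\label{sec:nn}

We now apply Theorem~\ref{thm:main} to the schemes of Definition~\ref{def:scheme}. A scheme that finds $c$-approximate \emph{nearest} neighbors also solves the $(1,c)$-NN problem, so the lower bounds hold for that problem too.

\subsection{The $(1,c)$-NN Problem}

\begin{theorem}\label{thm:nn}
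Let $d\ge16\log n\,(\log\log n)^2$ and $u=\log n/\log(2st)$. In parts 1 and 2, $c>1$ is fixed, $u$ is at least a constant $u_0(c)$, and the implied constants depend only on $c$.
\begin{enumerate}
\item \textbf{Lower bound.} Every $(w,s,t)$-scheme that solves the $(1,c)$-NN problem has
\[
w=\Omega\Big(\log n\cdot\frac{u^{1/(c^2-1)}}{\log^{11}u}\Big)\quad\text{if }c\ge\sqrt2,\qquad
w=\Omega\Big(\log n\cdot\frac{u}{\log^{11}u}\Big)\quad\text{if }c<\sqrt2.
\]
\item \textbf{Upper bound.} Some $(w,s,t)$-scheme solves the problem with
$w=O(\log n\cdot u^{1/(c^2-1)}\log^{3/2}u)$.
\item \textbf{Word size $O(\log n)$.} If a scheme with $w=O(\log n)$ and $st\le(\log n)^{O(1)}$ solves the problem for $c=c(n)>1$, then $c=\Omega(\sqrt{\log\log n})$.
\end{enumerate}
\end{theorem}

We first compare these bounds with those of \cite[Theorem 4]{SGGD}.
\begin{enumerate}
\item \textbf{One lookup.} For $s=t=1$ and $c\ge\sqrt2$, the width must be $\Omega((\log n)^{c^2/(c^2-1)}/(\log\log n)^{11})$. For example, the optimal width for $c=2$ is $(\log n)^{4/3+o(1)}$. Polylogarithmically many rows per point and lookups per query do not change the exponent.
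\item \textbf{Fixed width.} For $c\ge\sqrt2$ and $w=a\log n$, the least possible value of $st$ is $n^{\epsilon}$ with $\epsilon=a^{-(c^2-1)+o(1)}$. Here $n\to\infty$ first, and $o(1)$ tends to zero as the constant $a$ grows. At this precision, rows and lookups are interchangeable.
\item \textbf{Growing approximation.} Width $O(\log n)$ is achieved in \cite{SGGD} with $c=O(\sqrt{\log\log n})$. Part 3 shows that this is optimal up to a constant factor.
\end{enumerate}

Theorem~\ref{thm:main} concerns fixed maps and counts every match. A scheme, in contrast, chooses its rows from the data and may hide false matches behind earlier rows. The next lemma removes both differences. In the \emph{planted instance} with correlation $r$, the points $x_1,\dots,x_n$ are independent with law $\gamma$, the index $j^*$ is uniform in $[n]$, and $q=rx_{j^*}+\sqrt{1-r^2}\,G$.

\begin{lemma}\label{lem:reduce}
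Let $n$ exceed an absolute constant, and let $w\le\log^3n$, $st\le n^{1/10}$ and $b=\lceil\log_2n\rceil$. Suppose that on the planted instance a $(w,s,t)$-scheme returns a pointer to $x_{j^*}$ with probability at least $1/2$. Then there are signature maps $f,g$ of width $w+b$ with
\[
M_{f,g}(r)\ge\frac1{256\,st^2b},\qquad M_{f,g}(0)\le n^{-1/2}.
\]
\end{lemma}

\begin{proof}
Fix a seed and one of the $t$ lookups so that this lookup returns $x_{j^*}$ with probability at least $\epsilon=1/(2t)$. Call a database \emph{successful} if this probability, conditioned on the database, is at least $\epsilon/2$. A random database is successful with probability at least $\epsilon/2$.

Fix a database, and let $V_i$ be the set of queries whose key matches row $i$. Go through the rows in order, and mark row $i$ if the part of $V_i$ not covered by the earlier marked rows has Gaussian measure greater than $n^{-1/2}$. Fewer than $\sqrt n$ rows are marked. Let $T(q)$ be the largest $m$ such that the key of $q$ matches none of the first $m$ marked rows. Let $g(q)$ be the key of $q$ followed by the $b$-bit binary expansion of $T(q)$.

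Call a word of length $w+b$ \emph{thin} if it matches $g(G)$ with probability at most $n^{-1/2}$. Define
\[
\omega_g(x)=\max_{a\text{ thin}}\Pr\big[a\text{ matches }g(rx+\sqrt{1-r^2}\,G)\big],
\]
with value $0$ if there is no thin word.

Suppose that row $i$ is unmarked and is preceded by $m$ marked rows. The queries whose first match is row $i$ lie in $V_i\cap\{T\ge m\}$, a set of measure at most $n^{-1/2}$. The range $\{m,\dots,2^b-1\}$ is a union of at most $b$ sets defined by binary prefixes. Hence $V_i\cap\{T\ge m\}$ is the union of the sets of queries matched by at most $b$ words, each of which is thin. So if row $i$ points to $x_j$, it contributes at most $b\,\omega_g(x_j)$ to the success probability given $j^*=j$.

Fewer than $\sqrt n\le\epsilon n/8$ points have a marked row, and at most $\epsilon n/8$ points have more than $8s/\epsilon$ rows. A successful database therefore satisfies
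\[
\frac\epsilon2\le\frac\epsilon4+\frac{8sb}\epsilon\cdot\frac1n\sum_j\omega_g(x_j),
\qquad\text{that is,}\qquad
\frac1n\sum_j\omega_g(x_j)\ge\zeta:=\frac1{128\,st^2b}.
\]

The map $g$ is determined by the advice and the list of marked words. It therefore belongs to a fixed family of at most $2^{\sqrt n}(3^w+1)^{\sqrt n}$ maps. If a member of this family has $\E_\gamma\omega_g<\zeta/2$, then by Hoeffding's inequality its empirical mean reaches $\zeta$ with probability at most $e^{-n\zeta^2/2}$. Since $n\zeta^2\ge n^{3/5}/(128b)^2$, the sum of these probabilities is less than $\epsilon/2$ for large $n$. So some member $g$ has $\E_\gamma\omega_g\ge\zeta/2$.

For this $g$, let $f(x)$ be the lexicographically first thin word that attains $\omega_g(x)$. Then $M_{f,g}(r)\ge\zeta/2$, and thinness gives $M_{f,g}(0)\le n^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nn}]
Parts 1 and 3 begin in the same way. We may assume that $n$ is large, that $st\le n^{1/10}$ (take $u_0\ge10$), and that $w\le\log^3n$. Put
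\[
\epsilon=\frac1{\log\log n},\qquad r=1-\frac{1-\epsilon}{(1+\epsilon)c^2}.
\]
Run the scheme on the planted instance with all vectors divided by $\sqrt{2(1-r)(1+\epsilon)d}$. The squared distance from the query to the planted point is then distributed as $\chi_d^2/((1+\epsilon)d)$. The squared distance to any other point is distributed as $c^2\chi_d^2/((1-\epsilon)d)$.

Each of the events $\chi_d^2\ge(1+\epsilon)d$ and $\chi^2_d\le(1-\epsilon)d$ has probability at most $e^{-\epsilon^2d/8}\le n^{-2}$. So with probability at least $1-1/n$, the planted point is within distance $1$ and all the others are farther than $c$. The scheme thus returns the planted point with probability at least $1/2$. Lemma~\ref{lem:reduce} gives maps of width $W=w+b$ with
\begin{equation}\label{eq:maps}
M_{f,g}(r)\ge e^{-\lambda},\qquad\lambda=\log(256\,st^2b),\qquad\log(1/M_{f,g}(0))\ge\tfrac12\log n.
\end{equation}
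Note that $1-r\ge1/(2c^2)$ and $r\le1-1/c^2+2\epsilon$.

\medskip\noindent\emph{Part 1.} Let $\kappa=\min\{1/c^2,1/2\}$, $R=\max\{W/\lambda,e^8\}$ and $U=(\log n)/\lambda$. Since $R=O(\log^3n)$, we have $R^{2\epsilon}=O(1)$. So \eqref{eq:main} and \eqref{eq:maps} give
\[
R^{1-\kappa}\log^5R=\Omega(U).
\]
We have $U\le u$. Also $U=\Omega(u/\log u)$, because $\lambda=O(\log(2st)+\log\log n)$ and $u=O(\log n)$. For large $u_0$ it follows that $R>e^8$, and hence $R=W/\lambda$.

Either $R\ge U^2$ or $\log R\le2\log U$. In both cases $R=\Omega(U^{1/(1-\kappa)}/\log^{10}U)$, since $\kappa\le1/2$. Therefore
\[
W=\frac{R\log n}U=\Omega\Big(\log n\cdot\frac{u^{\kappa/(1-\kappa)}}{\log^{11}u}\Big).
\]
For large $u_0$ this exceeds $2b$, so $w\ge W/2$. Finally $\kappa/(1-\kappa)=\min\{1/(c^2-1),1\}$.

\medskip\noindent\emph{Part 3.} Here $W=\Theta(\log n)$ and $\lambda=O(\log\log n)$. We may assume that $c^2\le\log\log n$, so the second term of \eqref{eq:main2} is $o(\log n)$. Then \eqref{eq:maps} gives $\log n=O(W^{1-1/(32c^2)})$. Hence $W^{1/(32c^2)}=O(1)$, and $c^2=\Omega(\log\log n)$.

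\medskip\noindent\emph{Part 2.} We add random masks to the construction of \cite{SGGD}. By Theorem 1 of that paper, for each $\delta\ge2c$ there is a random map $\R^d\to\{0,1,*\}$ with the following property. Points at distance at most $1$ mismatch with probability at most $\alpha$, and points at distance at least $c$ mismatch with probability at least $\beta$, where
\[
\alpha=\frac{e^{-\delta^2/2}}{\sqrt{2\pi}\,\delta^3},\qquad\beta=\frac{c^3e^{-\delta^2/(2c^2)}}{5\sqrt{2\pi}\,\delta^3}.
\]
Let $m=\max\{s,t\}$ and $k=\max\{0,\lfloor\log_2(m/3)\rfloor\}$, so that $k+1=\Theta(\log(2st))$. For a large constant $C_1$ choose
\[
\delta^2=\frac{2c^2}{c^2-1}\log(C_1u),\qquad w=\Big\lceil\frac{2\log(10nm)}\beta\Big\rceil.
\]
Then $\delta\ge2c$ and $w$ has the claimed order. Since $\alpha/\beta\le5/(C_1u)$, we also have $w\alpha\le(k+1)/10$.

Form signatures from $w$ independent copies of the map. Draw $m$ independent masks, each of which replaces every position by $*$ independently with probability $1/2$. If $s\ge t$, store all $m$ masked signatures of each point and look up the signature of the query. Otherwise store the signatures and look up the $m$ masked signatures of the query.

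By Markov's inequality, a given near point has at most $k$ mismatches with probability at least $9/10$. In that case some mask hides all of them with probability at least $1-(1-2^{-k})^m\ge1-e^{-3}$. The probability that some point at distance at least $c$ matches under some mask is at most $nm(1-\beta/2)^w\le1/10$. The total failure probability is less than $1/3$.
\end{proof}

\subsection{Approximation factors below $\sqrt2$}\label{sec:small}

Our method stops at $c=\sqrt2$, where the correlation $\rho$ in the proof of Theorem~\ref{thm:main} falls to about zero. The following remark, which is not used elsewhere, indicates why factors close to $1$ should be hard.

Suppose that random signatures of width $w_0$ distinguish distance at most $1$ from distance at least $c$ with error $1/3$, in every dimension. Up to an additive constant, the least possible $\log_2w_0$ is the Arthur--Merlin communication cost of proving that two points are far. The mismatching pairs form a union of $2w_0$ rectangles, and each rectangle can be tested by one position. So the majority of $m$ independent copies can be tested in width $(4w_0)^m$. Taking $m=O(\log\log n)$ and concatenating $O(\log n)$ such tests gives a one-lookup scheme of width $(\log n)^{O(\log(2w_0))}$.

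A lower bound with exponent $c^2/(c^2-1)$ for all $c>1$ would therefore give $\log w_0=\Omega(1/(c-1))$ as $c\to1$. By the usual reduction through random hashing, the gap Hamming problem on $N$ bits would then need $\Omega(\sqrt N)$ Arthur--Merlin communication. We know of no superlogarithmic lower bound in that model for any explicit function; see \cite{GPW}.

\section{Related work}\label{sec:related}

The use of TCAMs for near neighbor search, the TLSH family, and the case $s=t=1$ of our upper bound are due to Shinde et al.\ \cite{SGGD}. Bremler-Barr et al.\ \cite{BHHH} gave another single-lookup method. For hashing without wildcards, lower bounds were proved by Motwani, Naor and Panigrahy \cite{MNP} and, with the optimal exponent $1/c^2$, by O'Donnell, Wu and Zhou \cite{OWZ}. The planted instance is the usual hard distribution for cell probe bounds \cite{PTW} and for the list-of-points model of Andoni et al.\ \cite{ALRW}, which our model resembles in that a lookup returns data points. Those bounds do not apply to a TCAM, where one lookup examines every row. Aum\"uller et al.\ \cite{ACPS} used reverse hypercontractivity to bound hash families whose collision probability increases with distance. The one-position argument in our introduction is of that kind.

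The closest predecessors of Theorem~\ref{thm:rect} concern independent sets. Babai, Frankl and Simon \cite{BFS} showed that disjointness needs only $\tilde O(\sqrt N)$ communication under product distributions. Hunter, Milojevi\'c, Sudakov and Tomon \cite{HMST} showed that independent sets that are disjoint with probability $e^{-\lambda}$ admit a rectangle of disjoint pairs of measure $e^{-O(\sqrt{N\lambda})}$. This is the case $\rho=0$ of Theorem~\ref{thm:rect}, without its logarithmic factors. Bottesch, Gavinsky and Klauck \cite{BGK} proved a communication bound of $O(\sqrt{N(k+1)})$ for sets with mutual information $k$. For $\rho>0$ the mutual information of our sets can be of order $N$, and that bound is then trivial.

Several of our steps adapt known ideas. Lemma~\ref{lem:local} is in the spirit of Austin's decomposition of a measure into concentrated parts \cite{Austin}, although we need a nearly sharp constant. Its last step combines the link between entropy contraction and hypercontractivity \cite{AG} with a discrete form of Herbst's argument. The gradient bound in Lemma~\ref{lem:dich} is a form of the reverse logarithmic Sobolev inequality \cite{BGL}. Lemma~\ref{lem:label} is a multiplicative weights argument with a relative entropy potential, as in \cite{HR}. Chakrabarti and Regev \cite{CR} compared the measures of a rectangle under positive, zero and negative correlation in their work on gap Hamming distance. Writing a range as a union of prefixes, as in Lemma~\ref{lem:reduce}, is standard in packet classification \cite{LRV}.

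\section{Conclusion}\label{sec:concl}

For every fixed $c\ge\sqrt2$ we have determined the TCAM width needed for Euclidean near neighbor search, as a function of the number of rows and of non-adaptive lookups, up to a power of $\log\log n$. Independent TLSH symbols attain this width, even against schemes with dependent symbols, data-dependent rows and arbitrary priorities. The bounds are asymptotic and do not address particular hardware widths. The exact power of $\log\log n$, the exponent for $c<\sqrt2$, and the power of adaptive lookups are not settled here.

\begin{thebibliography}{99}
\bibitem{AG} R.~Ahlswede and P.~G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Annals of Probability}, 4:925--939, 1976.
\bibitem{ALRW} A.~Andoni, T.~Laarhoven, I.~Razenshteyn, and E.~Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. In \emph{SODA}, 2017.
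\bibitem{ACPS} M.~Aum\"uller, T.~Christiani, R.~Pagh, and F.~Silvestri. Distance-sensitive hashing. In \emph{PODS}, 2018.
\bibitem{Austin} T.~Austin. Measure concentration and the weak Pinsker property. \emph{Publ. Math. IH\'ES}, 128, 2018. arXiv:1705.00302.
\bibitem{BFS} L.~Babai, P.~Frankl, and J.~Simon. Complexity classes in communication complexity theory. In \emph{FOCS}, 1986.
\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{Borell} C.~Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.}, 180:225--234, 1982.
\bibitem{BGK} R.~Bottesch, D.~Gavinsky, and H.~Klauck. Correlation in hard distributions in communication complexity. In \emph{APPROX/RANDOM}, 2015.
\bibitem{BHHH} A.~Bremler-Barr, Y.~Harchol, D.~Hay, and Y.~Hel-Or. Ultra-fast similarity search using ternary content addressable memory. In \emph{DaMoN}, 2015.
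\bibitem{CR} A.~Chakrabarti and O.~Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. In \emph{STOC}, 2011.
\bibitem{GPW} M.~G\"o\"os, T.~Pitassi, and T.~Watson. The landscape of communication complexity classes. \emph{Computational Complexity}, 27(2):245--304, 2018.
\bibitem{HR} M.~Hardt and G.~Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In \emph{FOCS}, 2010.
\bibitem{HMST} Z.~Hunter, A.~Milojevi\'c, B.~Sudakov, and I.~Tomon. Communication complexity of disjointness under product distributions. arXiv:2603.19490, 2026.
\bibitem{IM} P.~Indyk and R.~Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. In \emph{STOC}, 1998.
\bibitem{LRV} K.~Lakshminarayanan, A.~Rangarajan, and S.~Venkatachary. Algorithms for advanced packet classification with ternary CAMs. In \emph{SIGCOMM}, 2005.
\bibitem{MORSS} E.~Mossel, R.~O'Donnell, O.~Regev, J.~Steif, and B.~Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami--Beckner inequality. \emph{Israel J. Math.}, 154:299--336, 2006.
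\bibitem{MNP} R.~Motwani, A.~Naor, and R.~Panigrahy. Lower bounds on locality sensitive hashing. \emph{SIAM J. Discrete Math.}, 21(4):930--935, 2007.
\bibitem{OWZ} R.~O'Donnell, Y.~Wu, and Y.~Zhou. Optimal lower bounds for locality-sensitive hashing (except when $q$ is tiny). \emph{ACM Trans. Comput. Theory}, 6(1), 2014.
\bibitem{PTW} R.~Panigrahy, K.~Talwar, and U.~Wieder. Lower bounds on near neighbor search via metric expansion. In \emph{FOCS}, 2010.
\bibitem{SGGD} R.~Shinde, A.~Goel, P.~Gupta, and D.~Dutta. Similarity search and locality sensitive hashing using ternary content addressable memories. In \emph{SIGMOD}, 2010. arXiv:1006.3514.
\end{thebibliography}

\end{document}
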